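# Space-Time Causal Discovery from Three Frames: Near-Minimax Stencil Learning under Hölder Noise

Claude

*Autonomous unpublished manuscript*

**Key Points:**

- If cells update independently, with uniformly positive Hölder densities on an interval, three frames of a growing grid reveal the causal stencil on that interval. Two frames need not.
- The guarantee allows any initial frame and any measurable dependence on the parents. It assumes neither faithfulness nor a valid edge test.
- For a fixed number of frames and Hölder exponent β, the weakest detectable edge has strength of order 1/N if β > 1/2, and N^{−4β/(1+2β)+o(1)} otherwise.

## Abstract

Nichol et al. (2025) argue that Causal Space-Time Stencil Learning (CaStLe) is consistent on a growing $N\times N$ grid, given sufficiently many frames $T$ and a subroutine that supplies valid, powerful p-values. We replace the assumed subroutine with an explicit one and determine how well any method can perform. Besides locality and a common update rule, we assume that cells update independently, with conditional densities that are uniformly positive, bounded and $\beta$-Hölder on a fixed interval. The target is the stencil on that interval, and edge strength is a Kolmogorov-type distance from independence under randomized inputs. The initial frame is arbitrary, and the rule need only be measurable in the parents.

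Three frames are then sufficient, and in the worst case necessary. For a small fixed edge strength $\Delta$ and large $N$, the minimax error probability is $\exp\{-\Theta(TN^2\Delta^2)\}$. For fixed $T\ge3$, the detection boundary is $\Delta\asymp N^{-1}$ when $\beta>1/2$, and $\Delta=N^{-4\beta/(1+2\beta)+o(1)}$ when $0<\beta\le1/2$. These are the exponents of a problem with one covariate, although each cell has nine potential parents. If the Hölder condition is deleted, uniform recovery is impossible.

## Plain Language Summary

When one local rule governs every cell of a grid, a large map can substitute for a long record. Neighboring cells share a history, however, so one may appear to influence another when it does not. We show how to reweight the observations so that they imitate a randomized experiment. If each cell receives its own reasonably smooth random disturbance, three snapshots of a large grid reveal which neighbors matter within a chosen range of values. For a fixed number of snapshots, no method can reliably detect much weaker influences.

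## 1 Introduction

Gridded records of transient events contain many locations and few time steps. CaStLe (Nichol et al., 2025) addresses this imbalance by pooling $3\times3$ neighborhoods and estimating one set of parents, the *stencil*, for all cells.

Its main theorem (their Appendix C) states that, for some $T_0$ and every $T\ge T_0$, the estimated graph is consistent as $N\to\infty$. The theorem rests on an assumption, P1, that the Parent Identification Phase (PIP) already has valid p-values and nontrivial power. Its proof treats distant regions as independent and identically distributed (IID), which restricts the initial frame. It gives neither $T_0$ nor a rate. An exponential rate appears in their Appendix B.2, where the pooled sample size is substituted into a bound for IID Gaussian data (Kalisch & Bühlmann, 2007).

Much of the difficulty lies in P1. Without further structure, a valid conditional independence test has no power, even with IID continuous data (Shah & Peters, 2020). We show that noisy local dynamics supply the missing structure. Given the previous frame, the nine values in a neighborhood are independent, so the pooled density of neighborhoods is an average of products. Such a density, and its reciprocal, can be approximated almost as efficiently as a function of one variable.

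Section 2 reviews earlier work and states the assumptions. Section 3 gives the method and the results, and Section 4 discusses them. Proofs are in the appendices.

### Contributions

Under the noise condition N1 of Section 2.2, we prove consistency without P1 and with the optimal value $T_0=3$. We bound the error at finite $N$, uniformly over update rules and initial frames. We also prove lower bounds for all estimators. These match the error exponent up to constants for small fixed edge strengths. For fixed $T$, they match the detection boundary up to constants when $\beta>1/2$, and up to $N^{o(1)}$ otherwise.

## 2 Background: Stencil Recovery and Mathematical Scope

### 2.1 Related Work: Structure Learning on Grids

The closest subsequent result is Theorem 1 of Nichol et al. (2026), for the multivariate method M-CaStLe. It transfers a PIP's sample requirement to the grid, assuming faithfulness and independent spatial replicates. Dependence is discussed there through a variance inflation factor. Our upper bound needs neither assumption, and it extends to several variables per cell (Section 3.5).

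Csiszár and Talata (2006) consistently estimate the neighborhood of a Markov random field on a finite alphabet. Simchowitz et al. (2018) identify linear systems from a long trajectory without mixing. Here the states are continuous, the rule is nonparametric, and the trajectory may have two transitions.

#### 2.1.1 Parallel Approaches in Nonparametric Statistics

Neykov et al. (2021) give minimax conditional independence tests for IID data whose conditional laws vary smoothly with the conditioning variable. Sutherland (2026) studies pointwise testability. Thams et al. (2023) test hypotheses about a reweighted distribution. Inverse-density-weighted means are studied by Lewbel and Schennach (2007), who use spacings, and by Holzmann and Meister (2024).

Our weights use the higher-order bias correction idea of Robins et al. (2008), with separate samples for separate factors as in Newey and Robins (2017). For related functionals of IID data with $d$ covariates, $\beta$-Hölder weights and no smoothness in the outcome, the lower bound of Robins et al. (2009) has exponent $\min\{1/2,\,2\beta/(2\beta+d)\}$ in the sample size. We show that the dependent grid problem has the exponent belonging to $d=1$. Our lower bound embeds their asymmetric two-mixture construction in a homogeneous dynamical system.

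We also use sparse grids (Smolyak, 1963), majority-vote amplification (Nemirovsky & Yudin, 1983), and an entropy argument of Radhakrishnan (1997).

### 2.2 Dynamical Constraints

Let $B=\{-1,0,1\}^2$ and $p=|B|=9$. We observe fields $X_t:\mathbb Z^2\to\mathbb R$ on an $N\times N$ window, at times $t=0,\dots,T-1$. The initial frame $X_0$ is arbitrary. Given the past, the values $X_{t+1}(v)$ are independent, with

$$X_{t+1}(v)\sim K\big(\cdot\mid (X_t(v+j))_{j\in B}\big)$$

for one Markov kernel $K$. This is the structural causal model of Nichol et al. (2025), with independent noise and their locality and stationarity assumptions T1, T2, S1 and S2.

For $0<\beta\le1$ and $\Lambda\ge2$, let $\mathcal H(\beta,\Lambda)$ consist of the functions $f$ on $[0,1]$ satisfying

$$\Lambda^{-1}\le f\le\Lambda,\qquad |f(y)-f(y')|\le\Lambda|y-y'|^\beta .$$

**Technical Assumption (N1):** For every $x\in\mathbb R^B$, the restriction of $K(\cdot\mid x)$ to $[0,1]$ has a density in $\mathcal H(\beta,\Lambda)$.

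Any bounded interval can be rescaled to $[0,1]$. N1 requires no continuity in $x$. For suitable $\Lambda$, it covers every rule $a(x)+\sigma(x)\eta$ with $a,\sigma,1/\sigma$ bounded and measurable, and $\eta$ Gaussian, Laplace or Cauchy.

## 3 Methodology: Stencil Learning with Reweighted Replicates

### 3.1 Notation

Draw $Z$ uniformly from $[0,1]^B$, and then draw $Y\sim K(\cdot\mid Z)$. Let $Q_K$ be the law of this randomized experiment and $F$ its distribution function. In the manner of Blum et al. (1961), define the *strength* of edge $j$ as

$$\delta_j(F)=\sup_{z\in[0,1]^B,\ y\in\mathbb R}\big|F(z,y)-z_jF(z^{(j)},y)\big|,$$

where $z^{(j)}$ is $z$ with its $j$th coordinate set to 1.

The strength vanishes exactly when $Z_j$ is independent of $(Z_{-j},Y)$. Equivalently, $K$ agrees almost everywhere on the cube with a kernel that ignores coordinate $j$. The *stencil* is $S=\{j:\delta_j(F)>0\}$. An estimate $\hat S$ is *$\Delta$-correct* if

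$$\{j:\delta_j(F)\ge\Delta\}\subseteq\hat S\subseteq S .$$

The minimax error is

$$\mathcal E(N,T,\Delta)=\inf_{\hat S}\ \sup_{K,X_0}\ \mathbb P(\hat S\text{ is not }\Delta\text{-correct}).$$

The infimum is over randomized estimators. The supremum is over kernels satisfying N1 and deterministic initial frames. Upper bounds extend to random initial frames by conditioning.

Fix $0<\gamma<\beta$ and put $\alpha=(\beta+\gamma)/2$. Positive constants $c,C,C_1,C_2,C_3$ depend only on $p,\beta,\gamma,\Lambda$, and $c,C$ may change between lines.

Choose an integer $J\ge1$ with $\beta(J+1-p)\ge\alpha J$. Let $\mathcal L=\{l\in\mathbb Z_{\ge0}^p:|l|\le J\}$, where $|l|=\sum_j l_j$, and let $L=|\mathcal L|$. For $M\ge2^J$, set $b=\lfloor M^{1/J}\rfloor$. The partition $\mathcal D_l(M)$ cuts axis $j$ of the cube into $b^{l_j}$ equal intervals. For $l\in\mathcal L$, it has at most $M$ boxes $D$, each of volume $|D|\ge1/M$.

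Write $\nabla_j$ for the backward difference in $l_j$, and $\nabla_A=\prod_{j\in A}\nabla_j$. Define integers $c_l$ by requiring, for every function $\varphi$,

$$\sum_{l\in\mathcal L}\nabla_{\operatorname{supp}l}\,\varphi(l)=\sum_{l\in\mathcal L}c_l\varphi(l). \tag{1}$$

### 3.2 The Reweighted Stencil Algorithm

Tile the window with $n=\lfloor N/3\rfloor^2$ disjoint $3\times3$ blocks. Given $0<\Delta\le1$, set

$$M_1=\frac{n}{\log^2n},\qquad M_2=\Big(\frac{C_1}{\Delta}\Big)^{1/\alpha},\qquad \rho=\min\Big\{1,\frac{M_1}{M_2}\Big\}.$$

The integers $C_1,C_2,C_3$ are chosen in Appendix B. Steps A–C run separately in rounds $r=1,\dots,R$, where $R=\lfloor(T-1)/2\rfloor$.

#### 3.2.1 Step A: Extraction of Records

Each block gives a record $(Z,Y)$, consisting of its nine values at time $2r-1$ and its center value at time $2r$. Replace the record by a *blank* if $Z\notin[0,1]^p$, or if an independent fair coin shows tails.

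Draw $k=\lfloor n/(3\Lambda^{2p})\rfloor$ records without replacement. Put $m=\lfloor k/(1+4LC_2)\rfloor$ and $\tau=C_2m$. The first $m$ records drawn are *test records*. From the rest, form two *reservoirs* for each $l\in\mathcal L$, each containing $2\tau$ records.

In each reservoir, give successive records the arrival times of an independent unit-rate Poisson process. Then discard the blanks and the $Y$ values.

#### 3.2.2 Step B: Construction of Weights

For each nonblank test record $(Z_i,Y_i)$ in turn, and each $l\in\mathcal L$, do the following.

1. Find the box $D\in\mathcal D_l(M_1)$ containing $Z_i$. In the first reservoir for $l$, take the next two unused waiting times between arrivals in $D$, starting from time 0. Multiply them by $|D|$ to obtain $E_{il}$ and $E'_{il}$.
2. Find the box $D\in\mathcal D_l(M_2)$ containing $Z_i$. In the second reservoir for $l$, let $P_{il}$ count the arrivals in $D$ during that box's next unused time slot of length $\rho/|D|$.

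Set

$$U_i=\sum_lc_lE_{il},\quad U_i'=\sum_lc_lE'_{il},\quad G_i=\frac1\rho\sum_lc_lP_{il},\quad W_i=2U_i-U_iU'_iG_i .$$

Set $W_i=0$ instead if the record is blank, or if one of its requests extends beyond time $\tau$ or beyond the end of a reservoir.

#### 3.2.3 Step C: Parent Identification

Form $g=\lfloor m/s\rfloor$ disjoint groups of $s=\lceil C_3/(\rho\Delta^2)\rceil$ consecutive test records. Each group computes

$$\hat F(z,y)=\frac1s\sum_iW_i\mathbf 1\{Z_i\le z,\ Y_i\le y\}$$

and votes for edge $j$ if $\delta_j(\hat F)>\Delta/2$. The round returns the edges chosen by a majority of the groups.

#### 3.2.4 Step D: Graph Reconstruction

Keep the edges returned by a majority of the rounds, and translate this stencil across the grid.

### 3.3 Theoretical Properties

**Theorem 1:** *Consider the model of Section 2.2 under N1, with $0<\gamma<\beta\le1$, $\Lambda\ge2$ and $0<\Delta\le1$.*

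*(a) If $T\ge3$ and $I=\min\{N^2\Delta^2,\ N^4\Delta^{2+1/\gamma}\}\ge C$, then for every $K$ and $X_0$ the algorithm satisfies*

$$\mathbb P(\hat S\text{ is not }\Delta\text{-correct})\le e^{-cTI}.$$

*(b) If $\Delta\le c$, then for all $N$ and $T$,*

$$\mathcal E(N,T,\Delta)\ge\tfrac14\exp\big(-C\min\{TN^2\Delta^2,\ T^2N^4\Delta^{2+1/\beta}\}\big).$$

*(c) If $\Delta\le c$ and $T\le2$, then $\mathcal E(N,T,\Delta)\ge1/2$ for all $N$. If the Hölder inequality is deleted from N1, the same holds for every $T$.*

**Corollary 1:** *In the same model, let $T\ge3$.*

1. *If $\max\{C/N,\,N^{-2\gamma}\}\le\Delta\le c$, then $\log(1/\mathcal E)\asymp TN^2\Delta^2$, uniformly in $T$.*
2. *Fix $T$ and let $N\to\infty$. If $\beta>1/2$, then $\mathcal E\to0$ if and only if $N\Delta\to\infty$. If $\beta\le1/2$, then $\mathcal E\to0$ when $\Delta\ge N^{-4\beta/(1+2\beta)+\varepsilon}$ for a fixed $\varepsilon>0$, whereas $\liminf\mathcal E>0$ when $\Delta=O(N^{-4\beta/(1+2\beta)})$.*
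3. *Fix $T$. One sequence of estimators, which is not given $\beta$, $\Lambda$ or $\Delta$, has the following property. For every initial frame and every $K$ satisfying N1 for some $\beta,\Lambda$, almost surely $\hat S_N=S$ for all large $N$.*

### 3.4 Methodological Limitations

N1 and P1 are different assumptions. N1 concerns the dynamics, while P1 concerns a statistical subroutine. Theorem 1(a) analyzes the procedure above and makes no claim about CaStLe with partial correlation tests. Edges that act only outside $[0,1]^B$ are not part of the target.

The constants are large, and we have not evaluated the method numerically. For $\beta\le1/2$, the detection boundary is determined only up to $N^{o(1)}$. The second terms of our two error exponents also differ by a factor of $T$.

### 3.5 Strategies for Extending the Scope

The one-round bound, Proposition 1 in Appendix B, holds for any $p$ and any response kernel. This gives two extensions.

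First, suppose each cell has $V$ variables, all updated independently given the past, by kernels satisfying N1. Then Theorem 1(a) applies to each variable with $p=9V$. Only the constants change.

Second, suppose N1 holds only for $x\in[-h,h]^B$. This covers every linear stencil with Gaussian noise, whether stable or explosive. Use frames 0, 1 and 2, and keep the blocks whose surrounding $5\times5$ patch is observed and has time-0 values in $[-h,h]$. Conditionally on $X_0$, Proposition 1 applies with $n$ equal to the number of blocks kept.

## 4 Discussion

Under N1, a single noisy transition makes spatial replicates usable, whatever came before it. One further transition records their response. When $\beta>1/2$, the resulting detection rate is the inverse square root of the number of cells, despite dependence and an arbitrary measurable mechanism.

The slower rate for rough noise has a causal explanation. Fine details of a true parent can be correlated with a nonparent through their shared past. If the sample cannot resolve those details, the nonparent appears to be a cause. Appendix C shows that one homogeneous rule can renew this confounding at every time step, even though every parent is observed.

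## Appendix A: Properties of Pooled Replicates

### A.1 Comparison with IID Sampling

The records of a round are conditionally independent but have different laws. Han and Niles-Weed (2024) compare such shuffled samples with IID samples in $\chi^2$ divergence. We need a pointwise comparison, which we obtain by adapting Radhakrishnan's (1997) proof of Brégman's permanent inequality.

**Lemma 1:** *Let $V_1,\dots,V_n$ be independent, with positive densities $\pi_i$ relative to a common measure. Suppose $\pi_i\le A\pi_{i'}$ for all $i,i'$, and let $\bar\pi$ be their average. If $k\le n/(3A)$, then $k$ of these variables, drawn uniformly without replacement, have joint density at most $2\prod_{r=1}^k\bar\pi(v_r)$.*

*Proof.* Fix $v_1,\dots,v_k$ and put $a_{ri}=\pi_i(v_r)/\bar\pi(v_r)$. Then $\sum_ia_{ri}=n$ and $a_{ri}\le A$. The density ratio is $\Theta/(n)_k$, where $(n)_k=n!/(n-k)!$ and

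$$\Theta=\sum_\sigma\prod_ra_{r\sigma(r)}$$

is a sum over injections $\sigma:[k]\to[n]$.

Draw $\sigma$ from the law $\mu(\sigma)=\Theta^{-1}\prod_ra_{r\sigma(r)}$. Put $\mu_{ri}=\mathbb P(\sigma(r)=i)$ and $\mu_i=\sum_r\mu_{ri}$. Conditioning on the other values of $\sigma$ gives $\mu_{ri}\le A/(n-k+1)$, so $\mu_i\le1/2$. For $t\in[0,1]$, define $w_t(i)=1/(1-t\mu_i)\le2$.

Take uniform times $t_1,\dots,t_k\in[0,1]$, independent of each other and of $\sigma$. Given these times, define a second law on injections. It visits the indices $r$ in time order and chooses an unused $i$ with probability proportional to $a_{ri}w_{t_r}(i)$. It assigns to $\sigma$ the probability $\prod_r\big[a_{r\sigma(r)}w_{t_r}(\sigma(r))/d_r\big]$, where

$$d_r=\sum_ia_{ri}w_{t_r}(i)\,\mathbf 1\{i\ne\sigma(r')\text{ whenever }t_{r'}<t_r\}.$$

The relative entropy of $\mu$ with respect to this law is nonnegative. Averaging over the times gives

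$$\log\Theta\le\sum_r\mathbb E\log d_r-\sum_r\mathbb E\log w_{t_r}(\sigma(r)).$$

For the first sum,

$$\mathbb E[d_r\mid t_r=t]=\sum_ia_{ri}w_t(i)(1-t\mu_i+t\mu_{ri})\le n+2A .$$

By Jensen's inequality, that sum is at most $k\log n+2Ak/n$.

The remaining term equals $\sum_i\int_0^{\mu_i}\log(1-u)\,du$. Each summand is concave in $\mu_i$, and $\sum_i\mu_i=k$. The term is therefore at most

$$n\int_0^{k/n}\log(1-u)\,du\le\sum_{r=0}^{k-1}\log(1-r/n).$$

Hence $\Theta/(n)_k\le e^{2Ak/n}\le e^{2/3}<2$. □

### A.2 Approximation of the Pooled Density and Its Reciprocal

**Lemma 2:** *Let*

$$q(z)=\frac1{2n}\sum_{i=1}^n\prod_{j=1}^pf_{ij}(z_j),\qquad f_{ij}\in\mathcal H(\beta,\Lambda). \tag{2}$$

*For $M\ge2^J$, let $q_l(z)$ be the average of $q$ over the box of $\mathcal D_l(M)$ containing $z$. Then, uniformly in $z$,*

$$\Big|\sum_{l\in\mathcal L}c_lq_l-q\Big|+\Big|\sum_{l\in\mathcal L}\frac{c_l}{q_l}-\frac1q\Big|\le CM^{-\alpha}.$$

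*Proof.* Fix $z$ and write $\varphi(l)=q_l(z)$ for all $l\in\mathbb Z_{\ge0}^p$. Both $q$ and $\varphi$ lie between $q_-=\Lambda^{-p}/2$ and $q_+=\Lambda^p/2$.

Averaging a product in (2) over a box averages each factor separately. The averages of $f_{ij}$ over nested intervals of lengths $b^{-h}$ and $b^{-(h-1)}$ differ by at most $\Lambda b^{-\beta(h-1)}$. Thus, for $A\subseteq\operatorname{supp}l$,

$$|\nabla_A\varphi(l)|\le C\prod_{j\in A}b^{-\beta(l_j-1)}. \tag{3}$$

The function $\zeta=1/\varphi$ also satisfies (3). This is clear for $A=\emptyset$. For $A\ne\emptyset$, the discrete Leibniz rule applied to $\varphi\zeta=1$ gives

$$\varphi(l)\nabla_A\zeta(l)=-\sum_{\emptyset\ne A'\subseteq A}\nabla_{A'}\varphi(l)\,\nabla_{A\setminus A'}\zeta(l-\mathbf 1_{A'}).$$

The shift leaves the coordinates in $A\setminus A'$ unchanged, so the claim follows by induction on $|A|$.

Summing $\nabla_{\operatorname{supp}l}\varphi(l)$ over $l\in\{0,\dots,h\}^p$ telescopes to $\varphi(h,\dots,h)$, which tends to $q(z)$. By (1), (3) and $b\ge2$,

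$$\Big|q(z)-\sum_{l\in\mathcal L}c_l\varphi(l)\Big|\le C\sum_{h>J}(h+1)^pb^{-\beta(h-p)}\le Cb^{-\beta(J+1-p)}\le CM^{-\alpha}.$$

The last step uses the choice of $J$ and $b\ge M^{1/J}/2$. The same argument applies to $\zeta$. □

## Appendix B: Finite-Sample Consistency

We use the following maximal inequality for Vapnik–Chervonenkis classes (van der Vaart & Wellner, 1996, Theorems 2.6.7 and 2.14.1). For IID pairs $(V_i,W_i)\in\mathbb R^d\times\mathbb R$ with $\mathbb EW_1^2<\infty$,

$$\mathbb E\sup_v\Big|\frac1s\sum_{i=1}^sW_i\mathbf 1\{V_i\le v\}-\mathbb E\big[W_1\mathbf 1\{V_1\le v\}\big]\Big|\le C(d)\sqrt{\frac{\mathbb EW_1^2}{s}}. \tag{4}$$

**Proposition 1:** *Let $(Z_i,Y_i)$, $i\le n$, be independent, with $Y_i\mid Z_i\sim K(\cdot\mid Z_i)$ for an arbitrary kernel $K$. Suppose the $p$ coordinates of each $Z_i$ are independent, and each has on $[0,1]$ a density in $\mathcal H(\beta,\Lambda)$. If*

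$$I_n=\min\{n\Delta^2,\ n^2\Delta^{2+1/\gamma}\}\ge C,$$

*then Steps A–C, applied to these records, are $\Delta$-correct with probability at least $1-e^{-cI_n}$.*

*Proof.* Part I reduces to IID records. Part II analyzes the weights when the reservoirs are unlimited. Part III shows that finite reservoirs change few of those weights.

**Part I:** The hypothesis makes $n$ large and gives $\Delta\ge\max\{n^{-1/2},n^{-2\gamma}\}$. In particular, $M_2$ is bounded by a fixed power of $n$.

We claim that $\rho\ge\min\{1,n\Delta^{1/\gamma}\}$. If $\Delta\ge n^{-\gamma}$, then $M_2\le Cn^{\gamma/\alpha}\le M_1$, so $\rho=1$. Otherwise,

$$\frac{M_1}{M_2}\ge c\,n\Delta^{1/\gamma}\,\frac{n^{1-\gamma/\alpha}}{\log^2n}\ge n\Delta^{1/\gamma}.$$

It follows that $\rho n\Delta^2\ge I_n$, and hence $g\ge cI_n$.

Take as reference measure $Q_K$ plus a unit mass at the blank. Record $i$ has density $\frac12\prod_jf_{ij}(z_j)$ away from the blank, and mass in $[1/2,1]$ at the blank. Lemma 1 applies with $A=\Lambda^{2p}$. At the cost of doubling the error probability, we may therefore take the $k$ drawn records to be IID, with nonblank part $q(z)\,dQ_K$ and $q$ as in (2).

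**Part II:** Extend every reservoir indefinitely with further IID records, and remove the time limit $\tau$. Call the resulting weights *ideal*. The reservoirs are now independent Poisson processes of intensity $q(z)\,dz\,dt$, independent of the test records.

Write $q_l^{(1)}$ and $q_l^{(2)}$ for the box averages at resolutions $M_1$ and $M_2$. No waiting time or slot is used twice. Given the test records, all the variables $E_{il},E'_{il},P_{il}$ are thus independent. The first two are exponential with mean $1/q_l^{(1)}(Z_i)$, and the third is Poisson with mean $\rho q_l^{(2)}(Z_i)$.

Consequently, the test records with their ideal weights are IID. They satisfy $\mathbb EW_i^2\le C/\rho$ and

$$\mathbb E[W_i\mid Z_i=z,Y_i]=2u(z)-u(z)^2\tilde q(z),\qquad u=\sum_l\frac{c_l}{q_l^{(1)}},\quad\tilde q=\sum_lc_lq_l^{(2)}.$$

Combine Lemma 2 with the identity

$$q(2u-u^2\tilde q)-1=-(1-qu)^2+qu^2(q-\tilde q).$$

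For each group, this gives

$$\|\mathbb E\hat F-F\|_\infty\le C(M_1^{-2\alpha}+M_2^{-\alpha}).$$

Here $M_2^{-\alpha}=\Delta/C_1$, and $M_1^{-2\alpha}=o(n^{-2\gamma})=o(\Delta)$. Choose $C_1$ large enough that $M_2\ge2^J$ and, for large $n$, the bias is at most $\Delta/10$.

By (4), $\mathbb E\|\hat F-\mathbb E\hat F\|_\infty\le C(\rho s)^{-1/2}\le C\Delta/\sqrt{C_3}$. For large $C_3$, Markov's inequality gives

$$\mathbb P(\|\hat F-F\|_\infty>\Delta/5)\le1/8 .$$

Since $|\delta_j(\hat F)-\delta_j(F)|\le2\|\hat F-F\|_\infty$, each group's vote is $\Delta$-correct with probability at least $7/8$. The groups are independent. By Hoeffding's inequality, fewer than $g/4$ ideal votes are incorrect, except with probability $e^{-g/32}$.

**Part III:** Each actual reservoir lasts beyond time $\tau$, except with probability $e^{-c\tau}$. When all of them do, an actual weight can differ from its ideal value only if one of its requests extends beyond $\tau$.

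Fix one extended reservoir and its partition. Let $n_D$ count the test records in box $D$, and let $s_D$ be the number of requests that this box can serve by time $\tau$. The number of unserved records is

$$H=\sum_D(n_D-s_D)_+=\max_{\mathcal A}\sum_{D\in\mathcal A}(n_D-s_D),$$

where $\mathcal A$ ranges over sets of boxes.

The sum $\sum_{D\in\mathcal A}n_D$ is binomial, so its exponential has mean at most $\exp(2mq_+\sum_{D\in\mathcal A}|D|)$. The $s_D$ are independent of one another and of the test records. Bounding the maximum by a sum gives

$$\mathbb Ee^H\le\prod_D\big(1+e^{2mq_+|D|}\,\mathbb Ee^{-s_D}\big). \tag{5}$$

There are two kinds of reservoir.

- In a first reservoir, $s_D$ is the integer part of half a Poisson variable with mean at least $\tau q_-|D|$. Thus $\mathbb Ee^{-s_D}\le\exp(1-\tau q_-|D|/3)$, and $|D|\ge1/M_1$.
- In a second reservoir, $s_D=\lfloor\tau|D|/\rho\rfloor$, and $|D|/\rho\ge1/(\rho M_2)\ge1/M_1$.

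Choose $C_2\ge3(2q_++1)/q_-$. In both cases, each factor in (5) is at most

$$1+e^{1-m/M_1}\le1+e^{1-c\log^2n}.$$

There are polynomially many factors, so $\mathbb Ee^H\le2$ for large $n$. A union bound over the $2L$ reservoirs shows that fewer than $g/4$ records are unserved, except with probability $4Le^{-g/(8L)}$.

Outside the exceptional events, fewer than $g/4$ groups are altered and fewer than $g/4$ ideal votes are incorrect. A strict majority of the actual votes is then $\Delta$-correct, and so is the output. Since $\tau\ge g\ge cI_n$, the total error probability is at most $Ce^{-cI_n}$. For large $I_n$, the prefactor is absorbed by decreasing $c$. □

**Proof of Theorem 1(a).** In round $r$, condition on the whole field through time $2r-2$ and on all earlier randomization. The values at time $2r-1$ are independent, with densities on $[0,1]$ in $\mathcal H(\beta,\Lambda)$. The blocks are disjoint, and each center is updated independently from its own block. Proposition 1 therefore applies.

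Each round fails with conditional probability at most $e^{-cI}$, whatever happened earlier. At least half of the rounds fail with probability at most $2^Re^{-cIR/2}$. The result follows from $R\ge T/4$ and $I\ge C$. □

## Appendix C: Limits of Stencil Recovery

**Proof of Theorem 1(b) and (c).** Part I constructs two random families of kernels that disagree about one edge. Part II reduces their trajectories to independent triples. Part III bounds the divergence between the two mixtures.

**Part I:** Let $e=(1,0)\in B$ and $\theta=1/100$. For an integer $M\ge1$, put $a=\theta M^{-\beta}$. Divide $[0,1]$ into consecutive thirds $I_1,I_2,I_3$. For $h=2,3$, let $\chi_h(y)=\sin(6\pi y)\mathbf 1_{I_h}(y)$.

Divide $I_1$ into $M$ equal bins, and take independent fair signs $\xi_1,\dots,\xi_M$. Set $\psi(y)=\xi_i\sin(6\pi My)$ on bin $i$, and $\psi=0$ outside $I_1$. Independently, let $\omega:\mathbb R\to\{-1,1\}$ take independent fair values on the intervals $[i/\Gamma,(i+1)/\Gamma)$, $i\in\mathbb Z$. We will let $\Gamma\to\infty$.

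Define kernels $K_0$ and $K_1$, supported on $[0,1]$, by the densities

$$f_0(y\mid x)=1+a\,\omega(x_0)\psi(y)+\theta\,\omega(x_{-e})\chi_2(y)+\theta\,\psi(x_0)\chi_3(y),$$

$$f_1(y\mid x)=1+\big[\theta\psi(x_0)+a\theta^2\psi(x_0)^2\chi_2(x_e)\big]\chi_3(y),$$

where $x_0$ is the center coordinate. Both densities lie in $[1/2,2]$ and give mass $1/3$ to each $I_h$. Since $|\psi(y)-\psi(y')|\le6\pi(M|y-y'|)^\beta$, their Hölder constants in $y$ are at most $18\pi\theta<1$. Thus N1 holds for every choice of signs.

The kernel $K_0$ ignores $x_e$. For $K_1$, evaluate the definition of $\delta_e$ at $z_e=1/2$ and $y=5/6$, with all other coordinates equal to 1. This gives

$$\delta_e\ge a\theta^2\int_0^1\psi^2\int_{1/3}^{1/2}\chi_2\int_{2/3}^{5/6}\chi_3=c_0M^{-\beta},\qquad c_0=\frac{\theta^3}{54\pi^2}. \tag{6}$$

Start both systems from the same frame, with distinct values in the interior of $I_3$. Let $\mathbb P_0,\mathbb P_1$ be the laws of the observations, averaged over all signs. If $\Delta\le c_0M^{-\beta}$, a $\Delta$-correct estimate omits $e$ under $K_0$ and contains it under $K_1$. Hence

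$$2\mathcal E\ge1-\mathrm{TV}(\mathbb P_0,\mathbb P_1). \tag{7}$$

**Part II:** The observations and their ancestors form a finite set of space-time sites. Each value after time 0 has conditional density at most 2, given the signs and all other values at the same or earlier times. The probability that two values in this finite set share an interval of $\omega$ therefore tends to zero as $\Gamma\to\infty$.

Reveal $\omega$ only as it is needed. Until such a collision occurs, the signs $s_{t,v}=\omega(X_{t-1}(v))$ are fresh fair coins. Thus $\mathbb P_0$ converges in total variation to the law obtained by using independent fair signs $s_{t,v}$. Inequality (7) passes to the limit, and we now write $\mathbb P_0$ for this limiting law.

Say that site $(t,v)$ has *type* $h$ if $X_t(v)\in I_h$. In both systems, we may first generate the types for $t\ge1$, independently and uniformly, and then generate the values within their intervals.

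For $t\ge0$, form a *unit* indexed by $(t,v)$. It contains

- site $(t,v)$, if that site has type 1;
- site $(t,v+e)$, if that site has type 2;
- site $(t+1,v)$, if that site has type 3.

The units partition the sites with $t\ge1$. Given the types and $\xi$, they are independent. Indeed, $s_{t,v}$ acts only within unit $(t,v)$, while $\psi$ and $\chi_2$ vanish outside types 1 and 2, respectively.

A unit without a type-1 member has independent uniform values in both systems. Any other unit has the corresponding marginal law of a triple $(u_1,u_2,u_3)\in I_1\times I_2\times I_3$. Abbreviate $\psi=\psi(u_1)$, $\chi_2=\chi_2(u_2)$ and $\chi_3=\chi_3(u_3)$. After averaging over $s_{t,v}$, the densities of this triple relative to the uniform law are

$$\pi_0=(1+a\theta\psi\chi_2)(1+\theta\psi\chi_3),\qquad \pi_1=1+\theta\psi\chi_3+a\theta^2\psi^2\chi_2\chi_3 .$$

In particular,

$$\pi_0-\pi_1=a\theta\psi\chi_2 . \tag{8}$$

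At most $n_*=TN^2$ units contain an observed site. Both observation laws are therefore produced by one common randomization from $n_*$ triples that are IID given $\xi$.

**Part III:** The bin containing $u_1$ is uniform and independent of $\xi$ under both laws. Condition on the bins of all $n_*$ triples. Different bins involve different signs $\xi_i$, so they are independent and their divergences add.

A bin containing one triple contributes zero, because (8) averages to zero over its sign. For a fixed sign, the Kullback–Leibler divergence of one triple is at most $\sup(\pi_0-\pi_1)^2/\pi_1\le a^2$. By convexity, a bin containing $r\ge2$ triples contributes at most $ra^2$.

The expected number of triples that share a bin is at most $\min\{n_*,n_*^2/M\}$. By data processing,

$$\mathrm{KL}(\mathbb P_0\|\mathbb P_1)\le a^2\min\{n_*,\,n_*^2/M\}. \tag{9}$$

For (b), let $\Delta\le c_0$ and $M=\lfloor(c_0/\Delta)^{1/\beta}\rfloor$. Then (7) applies, $a\le C\Delta$, and $1/M\le C\Delta^{1/\beta}$. Combine (7) and (9) with the Bretagnolle–Huber inequality $1-\mathrm{TV}\ge\frac12e^{-\mathrm{KL}}$ (Tsybakov, 2009, Lemma 2.6).

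For the second claim in (c), use the same construction with $\beta=0$. The strength in (6) is now at least $c_0$ for every $M$, while (9) tends to zero as $M\to\infty$. Pinsker's inequality and (7) give $\mathcal E\ge1/2$.

For the first claim in (c), take $X_0\equiv0$. Compare the uniform kernel with $K_1$ at $M=1$. Since $\psi(0)=0$, both produce an IID uniform frame at time 1. One has an empty stencil and the other has $\delta_e\ge c_0$, so $\mathcal E\ge1/2$ for $T\le2$. □

## Appendix D: Asymptotic Consequences

**Proof of Corollary 1.** If $\Delta\ge N^{-2\gamma}$, then $I=N^2\Delta^2$. Statement 1 follows from Theorem 1(a) and (b).

For statement 2, take $\gamma=1/2$ when $\beta>1/2$, so that $I=\min\{(N\Delta)^2,(N\Delta)^4\}$. When $\beta\le1/2$, take $\gamma$ close enough to $\beta$ that $I\to\infty$. The converse claims follow from Theorem 1(b), passing to a subsequence when necessary.

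For statement 3 and each integer $h\ge2$, consider the algorithm with $\beta=\Delta=1/h$, $\gamma=1/(2h)$ and $\Lambda=h$. By Theorem 1(a), there is a strictly increasing sequence of integers $N_h$ such that its error on the corresponding class is at most $e^{-N}$ for $N\ge N_h$. At grid size $N$, use the largest $h$ with $N_h\le N$, and return the empty stencil if there is none.

Any fixed $K$ satisfying N1 belongs to the $h$th class for all large $h$. Its nonzero edge strengths also exceed $1/h$ for all large $h$. Thus $\mathbb P(\hat S_N\ne S)\le e^{-N}$ eventually, and the Borel–Cantelli lemma completes the proof. □

## Open Research Section

This study uses no data or software.
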